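\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\pf}{\mathrm{pf}}

\title{The Optimal Age of Information\\ in Multi-User Networks with HARQ\\ and Imperfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source keeps several users up to date over error-prone channels, using hybrid automatic repeat request (HARQ) under a limit on its average transmission rate. The minimum weighted average \emph{age of information} (AoI) is determined to first order for every HARQ protocol and every per-packet feedback channel, including noisy, erased and absent ACK/NACK signals. Each user enters the answer through one number, the value of an optimal stopping problem for a single packet. The resulting formula is a lower bound in every network. An explicit scheduler attains it within a factor $\min\{4,1+8\sqrt{\rho_{\max}}\}$, where $\rho_{\max}$ is the largest fraction of slots assigned to one user. The scale of delay at which feedback becomes useless is also identified. Finally, when no user dominates the channel, the largest factor by which ACK/NACK feedback can reduce the AoI is shown to be exactly $1/(2\ln 2-1)\approx 2.589$. In no network does this factor exceed $2+\sqrt3$.

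\smallskip
\textbf{Index Terms:} Age of information, hybrid automatic repeat request (HARQ), imperfect feedback, scheduling, optimal stopping.
\end{abstract}

\section{Introduction}

We consider a source that sends status updates to $M$ users over a shared, unreliable medium. The \emph{age of information} (AoI) of a user is the age of the freshest update it has decoded \cite{Kaul}. In each slot the source may stay idle, send a new update to one user, or retransmit an earlier one so that the receiver can combine the copies, as in hybrid ARQ (HARQ). Its aim is to minimize the weighted average AoI without exceeding a given transmission rate.

This problem was formulated by Ceran, G\"und\"uz and Gy\"orgy \cite{CGG} for instantaneous, error-free ACK/NACK feedback. They derived lower bounds and index policies for standard ARQ and fixed redundancy (FR) HARQ, and treated general HARQ by dynamic programming and reinforcement learning. They left open what happens when feedback is absent, imperfect or delayed. The source then knows neither the ages of its users nor whether a retransmission is still needed, and it faces a partially observed control problem whose size is exponential in $M$.

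Square-root laws for broadcast scheduling go back to \cite{AW}. For ARQ with perfect feedback, a lower bound of this form and policies within a factor two of it are given in \cite{Kadota}. Asymptotic optimality of Whittle's policy is studied in \cite{Maatouk}, with the number of channels growing in proportion to $M$. For HARQ with perfect feedback and equal weights, a square-root lower bound is given in \cite{Jiang}, where round robin is shown to come within about $6\%$ of it for two particular error profiles and large $M$.

Less is known without perfect feedback. Single erasure links with and without feedback are compared in \cite{FengYang,Munari}. Single links with erroneous or delayed feedback are treated in \cite{Rezasoltani,Pyttel,Banerjee}, and open-loop schedules with discrete blocklengths in \cite{Wegener}. The closest work is that of Zhu, Lo, Lin and Zhang \cite{Zhu}, on rate-constrained multi-user ARQ. They prove a lower bound for zero feedback, and attain it when the optimal rates admit an exactly periodic schedule. For erroneous or delayed feedback they propose a drift-plus-penalty policy based on the conditional mean age. To our knowledge, no matching upper and lower bounds are known for a noisy feedback channel, even under ARQ, or for multi-user HARQ without feedback.

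The contributions of this paper are as follows:
\begin{itemize}
\item The optimal AoI is characterized to first order for arbitrary HARQ protocols and feedback channels (Theorem~\ref{thm:main}). The bounds are non-asymptotic, and users may differ arbitrarily in weight, packet length and feedback quality. The order of the error term cannot be improved (Proposition~\ref{prop:sharp}).
\item The upper bound is attained by a scheduler that merges $M$ independent single-user streams, with $O(\log M)$ comparisons per slot.
\item With comparable users and transmission rate $\lambda$, a feedback delay much smaller than $M/\lambda$ costs nothing to first order, and a much larger delay makes feedback useless (Theorem~\ref{thm:delay}).
\item The largest gain from ACK/NACK feedback is $1/(2\ln2-1)$ when no user dominates (Theorem~\ref{thm:kappa}), and is at most $2+\sqrt3$ in every network (Theorem~\ref{thm:all}).
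\end{itemize}

\section{System Model and Problem Formulation}

In each slot $t=1,2,\ldots$ the source idles, transmits a newly generated packet to one user $j\in\{1,\ldots,M\}$, or retransmits the latest packet of one user. Generating a packet for a user discards that user's previous packet.

Every packet has a random \emph{record} $(T,Y_1,Y_2,\ldots)$. The packet is decoded at its $T$th transmission, where $T\in\{1,2,\ldots,\infty\}$. After its $n$th transmission the source observes the symbol $Y_n$, taken from a finite alphabet. Records are independent. Those of user $j$ have a common known law, which is arbitrary except that $\Pr(T<\infty)>0$. We write $G_j(n)=\Pr(T>n)$. Except in Section~\ref{sec:delay}, a feedback symbol can be used in the next slot.

The HARQ model of \cite{CGG}, with non-increasing error probability $g_j(r)$ after $r$ retransmissions, has $G_j(n)=\prod_{r<n}g_j(r)$. \emph{Perfect feedback} (pf) means $Y_n=\mathbf 1\{T\le n\}$, and \emph{no feedback} (nf) means that $Y_n$ is constant. Noisy feedback is obtained by passing the bits $\mathbf 1\{T\le n\}$ through a channel. Soft feedback and fading that is correlated within a packet are also covered. Channel memory across packets, and feedback about earlier packets, are not.

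Let $U_j(t)$ be the generation slot of the freshest packet decoded by user $j$ before slot $t$, or $0$ if there is none. The AoI is $\Delta_j(t)=t-U_j(t)$, and we do not cap it. A policy $\pi$ may use all past feedback and private randomness. Given weights $w_j>0$, let
\[
J^\pi=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{j=1}^M w_j\,\E\Delta_j(t),\qquad
C^\pi=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\Pr(\text{slot $t$ is not idle}).
\]

\begin{problem}\label{prob}
Given $\lambda\in(0,1]$, find $J^*=\inf\{J^\pi: C^\pi\le\lambda\}$.
\end{problem}

Slotting contributes a constant $\frac12\sum_jw_j$ to the cost. We remove it by writing $\bar J=J-\frac12\sum_jw_j$.

\section{The Optimal AoI under Arbitrary Feedback}

\subsection{Effective Update Length}

Consider one packet of one user. A \emph{stopping rule} is a stopping time $N\ge1$ of $(Y_n)$ with $\E N<\infty$. It specifies how many times the packet is transmitted. Put $L_n=\Pr(T>n\mid Y_1,\ldots,Y_n)$ and
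\[
q=1-\E L_N=\Pr(T\le N),\qquad e=\E[L_N(1-L_N)].
\]
Thus $q$ is the probability of delivery, and $e$ is the minimum mean-square error in estimating, from the feedback, whether delivery took place. Note that $0\le e\le q$ and $1-\E L_N^2=q+e$.

\begin{definition}
The \emph{effective update length} of the user is
\begin{equation}\label{eq:tau}
\tau=\inf_{N:\,q>0}\ \E N\,\frac{q+e}{q^2}.
\end{equation}
\end{definition}

The quantity in \eqref{eq:tau} is the number of transmissions per delivery, $\E N/q$, multiplied by a penalty $1+e/q\in[1,2]$ for not knowing the outcome.

\begin{lemma}\label{lem:stop}
The infimum in \eqref{eq:tau} is attained by a rule with $\E N^2\le(2\tau-1)\E N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stop}.
\end{proof}

With $\tau_j$ denoting the effective update length of user $j$, define
\begin{equation}\label{eq:B}
B=\frac1{2\lambda}\Big(\sum_{j=1}^M\sqrt{w_j\tau_j}\Big)^2,\qquad
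\rho_j=\frac{\lambda\sqrt{w_j\tau_j}}{\sum_i\sqrt{w_i\tau_i}},\qquad
\varepsilon=\frac1\lambda\sum_{j=1}^M\rho_j^{3/2}.
\end{equation}

\begin{theorem}\label{thm:main}
For every instance of Problem~\ref{prob},
\[
B\ \le\ \bar J^*\ \le\ \min\{4,\,1+8\varepsilon\}\,B .
\]
The upper bound is achieved by the policy of Section~\ref{sec:policy}.
\end{theorem}

We have $\varepsilon\le\sqrt{\rho_{\max}}\le\sqrt\lambda$, where $\rho_{\max}=\max_j\rho_j$. Hence $\bar J^*/B\to1$ whenever the largest share of the channel tends to zero, uniformly over all protocols and feedback channels. This covers large networks without a dominant user, and networks of any size as $\lambda\to0$. The next two subsections prove the theorem.

\subsection{Lower Bound on the Average AoI}

\begin{lemma}\label{lem:lb}
If a policy makes $n_j$ transmissions to user $j$ in slots $1,\ldots,H$ in expectation, then
\[
\frac1H\sum_{t=1}^H\Big(\E\Delta_j(t)-\frac12\Big)\ \ge\ \frac{H\tau_j}{2(n_j+\tau_j)} .
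\]
\end{lemma}

\begin{proof}
Let $\mathcal G_0$ consist of the private randomness and the records of all other users. Let $t_1<t_2<\cdots$ be the slots up to $H$ in which packets are generated for user $j$, and let $N_k$ be the number of transmissions of the $k$th packet up to slot $H$. Let $\mathcal G_k$ consist of $\mathcal G_0$ and the feedback strings observed for the first $k$ packets, and let $\mathcal G=\mathcal G_H$.

Given $\mathcal G_0$, the policy is a deterministic function of user $j$'s feedback. The event that particular strings are observed for the first $k$ packets is therefore an intersection of $k$ events, each prescribing a prefix of the feedback in one record. Since records are independent, we obtain two facts.
\begin{enumerate}
\item[(a)] $\mathcal G_{k-1}$ determines whether packet $k$ is generated, and if so determines $t_k$. Given $\mathcal G_{k-1}$, the record of that packet has its original law, and $N_k$ is a stopping rule for it.
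\item[(b)] Given $\mathcal G$, the packets fail independently. Packet $k$ fails with probability $\ell_k$, the value of $L_{N_k}$ on its feedback string.
\end{enumerate}

Define a right-continuous function $m$ on $[0,H]$ that starts at $0$, grows with slope one, and is multiplied by $\ell_k$ at time $t_k$. Let $\tilde U(t)$ be the latest $t_k\le t-1$ whose packet is decoded by slot $H$, or $0$ if there is none. By (b), $m(u)=\E[u-\tilde U(t)\mid\mathcal G]$ for $u\in[t-1,t)$. Since $U_j(t)\le\tilde U(t)$,
\begin{equation}\label{eq:area}
\sum_{t=1}^H\Big(\E\Delta_j(t)-\frac12\Big)\ge\E\int_0^Hm(u)\,du .
\end{equation}

Fix $\theta>0$ and write $m_k=m(t_k-)$. Following $(\theta-m(u))^2$ from $0$ to $H$ gives
\begin{equation}\label{eq:pot}
0\le(\theta-m(H))^2=\theta^2-2\theta H+2\int_0^Hm(u)\,du+\sum_k\big[(\theta-\ell_km_k)^2-(\theta-m_k)^2\big].
\end{equation}
Condition on $\mathcal G_{k-1}$, which determines $m_k$, and let $q,e$ belong to the stopping rule in (a). The $k$th summand has conditional mean
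\[
2\theta m_kq-m_k^2(q+e)\ \le\ \frac{\theta^2q^2}{q+e}\ \le\ \frac{\theta^2}{\tau_j}\,\E[N_k\mid\mathcal G_{k-1}].
\]
If $q=0$, the summand vanishes and the final bound still holds. Taking expectations in \eqref{eq:pot} yields $2\E\int_0^Hm\ge2\theta H-\theta^2(1+n_j/\tau_j)$. Choose $\theta=H/(1+n_j/\tau_j)$ and use \eqref{eq:area}.
\end{proof}

Multiplying by $w_j$, summing, and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:finite}
\frac1H\sum_{t=1}^H\sum_jw_j\Big(\E\Delta_j(t)-\frac12\Big)\ \ge\ \frac{\big(\sum_j\sqrt{w_j\tau_j}\big)^2}{2\sum_j(n_j+\tau_j)/H}.
\end{equation}
A feasible policy has $\limsup_H\sum_jn_j/H\le\lambda$. Hence $\bar J^*\ge B$.

\subsection{A Virtual-Time Policy}\label{sec:policy}

The proof above suggests starting a new packet whenever the conditional mean age reaches a fixed level. The users cannot all do so on one channel, and a long packet must not block users that need frequent updates. We therefore let each user follow such a rule on a \emph{virtual} time axis, with its retransmissions spread out, and then merge the streams. Serving in order of virtual time stamps is a standard device in fair queueing \cite{Zhang}.

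For user $j$, take the rule of Lemma~\ref{lem:stop}, with parameters $q_j,e_j$. Choose $\gamma_j\in[\rho_j,1]$ and set
\[
\beta_j=\frac{q_j}{q_j+e_j},\qquad a_j=\frac{\gamma_j}{\rho_j},\qquad b_j=(1-\gamma_j)\frac{\beta_j\tau_j}{\rho_j},\qquad x_j=\frac1{a_j}.
\]
\begin{enumerate}
\item Stream $j$ is a sequence of cycles, one per packet. A cycle that starts at virtual time $s$ has \emph{points} at $s,s+a_j,\ldots,s+(N-1)a_j$, where $N$ is given by the stopping rule. The first point is a new transmission, and the others are retransmissions. The next cycle starts at $s+X$, where
\begin{equation}\label{eq:X}
X=a_jN+b_j(1-L_N).
\end{equation}
\item Each stream starts in equilibrium. The source privately draws a fictitious cycle from the cycle law size-biased by $X$, and places virtual time $0$ uniformly in it. The remaining points of that cycle are idle points.
\item If $\lambda<1$, stream $0$ is a periodic sequence of idle points, with rate $\rho_0=1-\lambda$ and a uniformly random phase.
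\item In slot $t$ the source executes the $t$th smallest nonnegative point of all the streams.
\end{enumerate}
The next point of a stream is known once the feedback for its previous point has arrived. The policy is thus causal. In each slot it needs one priority-queue update and one step of one user's stopping rule.

\begin{lemma}\label{lem:ub}
This policy has $C^\pi=\lambda$, and for every user $j$,
\[
\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\Big(\E\Delta_j(t)-\frac12\Big)\le\frac{\tau_j}{2\rho_j}(1+3\gamma_j)\,\Gamma_j,
\]
where $\Gamma_j=(1-\rho_j+x_j)^2+\sum_{i=1}^M\rho_i(x_i-\rho_i)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ub}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By \eqref{eq:B}, $w_j\tau_j/(2\rho_j)=B\rho_j/\lambda$. Therefore
\[
\bar J^\pi\le B\sum_j\frac{\rho_j}\lambda(1+3\gamma_j)\Gamma_j .
\]
Taking $\gamma_j=1$ for all $j$ gives $x_j=\rho_j$, $\Gamma_j=1$ and $\bar J^\pi\le4B$.

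Now take $\gamma_j=\sqrt{\rho_j}$. Then $x_j=\gamma_j$ and $\sum_j(\rho_j/\lambda)\gamma_j=\varepsilon$. By concavity and $\lambda\le1$, we have $\sum_i\rho_i\gamma_i(1-\gamma_i)\le\varepsilon(1-\varepsilon)$. Also, for $\gamma\in[0,1]$,
\[
(1+3\gamma)(1+\gamma-\gamma^2)^2=1+5\gamma+5\gamma^2(1-\gamma)-\gamma^4(5-3\gamma)\le1+\tfrac{25}4\gamma .
\]
Hence $\bar J^\pi/B\le1+\frac{25}4\varepsilon+(1+3\varepsilon)(1-\varepsilon)\varepsilon\le1+(\frac{25}4+\frac43)\varepsilon\le1+8\varepsilon$.
\end{proof}

The term $8\varepsilon$ cannot be replaced by $o(\varepsilon)$.

\begin{proposition}\label{prop:sharp}
There are networks with arbitrarily small $\varepsilon$ for which $\bar J^*\ge(1+\varepsilon/8)B$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{AoI with ARQ and HARQ Protocols}

We now evaluate $\tau$ in the main special cases, omitting the user index. The superscripts pf and nf refer to the same law of $T$ with perfect feedback and with no feedback. Standard ARQ with error probability $p$ is the case $T\in\{1,\infty\}$, $\Pr(T=\infty)=p$, with $Y_n$ constant for $n\ge2$.

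\begin{proposition}\label{prop:forms}
(i) For every law of $T$,
\begin{equation}\label{eq:forms}
\tau^{\nf}=\min_{n\ge1}\ n\,\frac{1+G(n)}{1-G(n)},\qquad
\tau^{\pf}=\inf_{n\ge1}\ \frac{\sum_{k=0}^{n-1}G(k)}{1-G(n)} .
\end{equation}
If $g$ is non-increasing, then $\tau^{\pf}=\E T$.

(ii) For standard ARQ, $\tau=(1+\chi p)/(1-p)$, where
\[
\chi=\begin{cases}
\nu&\text{if each ACK or NACK is erased with probability $\nu$},\\[2pt]
\dfrac{\nu}{p+\nu-p\nu}&\text{if only ACKs are sent, and each is lost with probability $\nu$},\\[8pt]
\dfrac{\nu(1-\nu)}{s(1-s)}&\text{if each feedback bit is flipped with probability $\nu$}.
\end{cases}
\]
Here $0<p<1$ and $s=p(1-\nu)+(1-p)\nu$.
\end{proposition}

\begin{proof}
(i) Without feedback, $N$ is a constant $n$ and $L_N=G(n)$. With perfect feedback, $e=0$. A rule that stops after $n\le\infty$ consecutive NACKs has $q=\Pr(T\le n,\,T<\infty)$ and $N\ge\min\{T,n\}$, with equality if it stops at the first ACK. The case $n=\infty$ is the limit of finite $n$, and \eqref{eq:forms} follows. If $g$ is non-increasing, then $\E T<\infty$ and $G(n+k)\le G(n)G(k)$. Hence $\E T\le\sum_{k<n}G(k)+G(n)\E T$, and the infimum is the limit $\E T$.

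(ii) Since $L_N=L_1$, the rule $N=1$ is optimal. Substitute $q=1-p$ and
\[
e=\sum_y\frac{\Pr(Y_1=y,\,T=1)\Pr(Y_1=y,\,T=\infty)}{\Pr(Y_1=y)}
\]
into \eqref{eq:tau}.
\end{proof}

For FR HARQ with block length $n_s$ and one feedback symbol at the end of the block, the values in (ii) are multiplied by $n_s$, and $p$ is the block error probability.

With perfect feedback, $B$ is the leading term of the lower bounds in \cite[Theorems 3 and 4]{CGG} and \cite{Jiang}. For ARQ without feedback, $\bar J^*\ge B$ is the bound of \cite[Theorem 3]{Zhu}. Theorem~\ref{thm:main} shows that all these bounds are tight to first order. For the general HARQ model of \cite{CGG}, it shows that the optimal AoI depends, to first order, on each error profile only through the mean $\E T$. For example, the profile $g(r)=0.5\cdot2^{-r}$ has $\tau^{\pf}\approx1.642$, while $\tau^{\nf}=18/7\approx2.571$ is attained by sending every packet twice.

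\section{AoI with Delayed Feedback}\label{sec:delay}

Suppose that the feedback for slot $t$ can first be used in slot $t+D$, and let $J_D^*$ be the optimal cost. The quantities in \eqref{eq:B} keep their meaning for $D=1$.

\begin{theorem}\label{thm:delay}
For every network and every integer $D\ge1$, with $\eta=D\rho_{\max}$,
\[
\max\Big\{B,\ \frac{B^{\nf}}{1+\sum_j\tau_j^{\nf}/(\lambda D)}\Big\}\le\bar J_D^*\le
\min\big\{(1+\eta)(1+8\sqrt\eta)B,\ (1+8\varepsilon^{\nf})B^{\nf}\big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

For instance, let the weights and record laws come from a fixed finite set, and let $M/\lambda\to\infty$. If $D\lambda/M\to0$, then $\bar J_D^*/B\to1$. If $D\lambda/M\to\infty$, then $\bar J_D^*/B^{\nf}\to1$. Feedback thus keeps its full value until the delay is comparable to the age of a user, which may be far longer than a packet.

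\section{The Value of Feedback}

Let $J^{\pf}$ and $J^{\nf}$ be the optimal costs with perfect feedback and with no feedback. The optimal cost with any noisy or delayed version of the ACK/NACK bits lies between them. For ARQ, Proposition~\ref{prop:forms} gives the known ratio $\tau^{\nf}/\tau^{\pf}=1+p<2$; see \cite{FengYang,Zhu}. Under HARQ, feedback also tells the source when to stop retransmitting, and it can be worth more. Define
\[
\kappa=\frac1{2\ln2-1}=2.588\ldots
\]

\begin{theorem}\label{thm:kappa}
Every law of $T$ satisfies $\tau^{\pf}\le\tau^{\nf}\le\kappa\tau^{\pf}$, and every network satisfies
\[
\bar J^{\nf}\le\kappa\,(1+8\varepsilon^{\nf})\,\bar J^{\pf}.
\]
Conversely, for every $\lambda$ and every $\kappa'<\kappa$ there is a non-increasing profile $g$ such that $J^{\nf}>\kappa'J^{\pf}$ for all sufficiently large networks of identical users with this profile.
\end{theorem}

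\begin{proof}
The inequality $\tau^{\pf}\le\tau^{\nf}$ is clear from \eqref{eq:forms}. Let $c=\tau^{\nf}$. By \eqref{eq:forms}, $G(k)\ge(c-k)/(c+k)$ for all integers $k\ge0$. Fix $n\ge1$ and put $u=\min\{n/c,1\}$. Then
\[
\sum_{k=0}^{n-1}G(k)\ge\int_0^{uc}\frac{c-y}{c+y}\,dy=c\,[2\ln(1+u)-u],\qquad 1-G(n)\le\frac{2u}{1+u}.
\]
Let $\psi(u)=2\ln(1+u)-u-\frac{2u}{\kappa(1+u)}$. We have $\psi(0)=\psi(1)=0$. The derivative $\psi'(u)=(1-u^2-2/\kappa)/(1+u)^2$ changes sign once on $[0,1]$, from positive to negative. Hence $\psi\ge0$ on $[0,1]$, and \eqref{eq:forms} gives $\tau^{\pf}\ge c/\kappa$. It follows that $B^{\nf}\le\kappa B^{\pf}$, and Theorem~\ref{thm:main} gives the bound on $\bar J^{\nf}$.

For the converse, take an integer $c\ge2$ and $G(n)=(c-n)_+/(c+n)$. Then
\[
1-g(r)=\frac{2c}{(c-r)(c+r+1)},\qquad 0\le r<c,
\]
which increases with $r$. We set $g(r)=0$ for $r\ge c$. By Proposition~\ref{prop:forms}, $\tau^{\nf}=c$ and $\tau^{\pf}=\sum_kG(k)\le1+c/\kappa$. For $M$ identical users, $\varepsilon=\sqrt{\lambda/M}\to0$ and $B/\sum_jw_j\to\infty$. Theorem~\ref{thm:main} therefore gives $J^{\nf}/J^{\pf}\to\tau^{\nf}/\tau^{\pf}\ge c/(1+c/\kappa)$. This exceeds $\kappa'$ for large $c$.
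\end{proof}

The zero values of $g$ in this example can be replaced by a small positive constant, as the model of \cite{CGG} requires. This leaves $\tau^{\nf}$ unchanged and changes $\tau^{\pf}$ arbitrarily little.

When a few users occupy most of the channel, $\varepsilon$ is not small. A different argument bounds the value of feedback in this case as well.

\begin{theorem}\label{thm:all}
For every policy with perfect feedback there is a policy without feedback whose action sequence has the same law, and for which, for every user $j$ and horizon $H$,
\[
\sum_{t=1}^H\Big(\E\Delta^{\nf}_j(t)-\frac12\Big)\le(2+\sqrt3)\sum_{t=1}^H\Big(\E\Delta^{\pf}_j(t)-\frac12\Big).
\]
In particular, $J^{\nf}\le(2+\sqrt3)J^{\pf}$ in every network.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

The policy runs the given one against simulated feedback, an idea also used to bound adaptivity gaps in stochastic probing \cite{GNS}. Since it preserves the law of the actions, it respects any further constraint on the schedule.

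\section{Conclusion}

We determined the optimal weighted AoI of a rate-constrained multi-user HARQ network to first order, for arbitrary per-packet feedback. The protocol and the feedback channel matter only through the effective update length \eqref{eq:tau}, and the error term has the best possible order. We also located the delay at which feedback stops helping, and showed that its largest value is a factor $1/(2\ln2-1)$ when no user dominates.

Two questions remain open. The supremum of $J^{\nf}/J^{\pf}$ over all networks, including those with dominant users, is only shown to lie between $1/(2\ln2-1)$ and $2+\sqrt3$. The first-order optimum for delays of order exactly $M/\lambda$ is not determined.

\appendix

\subsection{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

For $\beta,L\in[0,1]$ let $\phi_\beta(L)=(1-\beta L)^2-(1-\beta)^2\in[0,1]$. For a rule with $q>0$,
\begin{equation}\label{eq:phi}
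\E\phi_\beta(L_N)=2\beta q-\beta^2(q+e)\le\frac{q^2}{q+e},
\end{equation}
with equality at $\beta=q/(q+e)$. If $q=0$, the left side is zero. Hence
\[
v(\beta)=\sup_N\E\big[\phi_\beta(L_N)-N/\tau\big]\le0 .
\]
A rule whose value in \eqref{eq:tau} is $\tau'$ has $\E N\le\tau'$. It therefore gives $\sup_\beta v(\beta)\ge\E N(1/\tau'-1/\tau)\ge1-\tau'/\tau$. Letting $\tau'\downarrow\tau$ shows that $\sup_\beta v(\beta)=0$. The function $v$ is Lipschitz, so $v(\beta)=0$ for some $\beta$, which we fix.

We use the following existence theorem \cite[Ch.~3]{Ferguson}: if adapted integrable payoffs $R_n$ are bounded above and tend to $-\infty$ almost surely, then $\sup_N\E R_N$ is attained by an almost surely finite stopping time. Applied to $R_n=\phi_\beta(L_n)-n/\tau$, it gives a rule with $\E N/\tau=\E\phi_\beta(L_N)\le1$. This rule has $q>0$, and by \eqref{eq:phi} it attains the infimum in \eqref{eq:tau}.

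For $n\ge1$, comparison with the rule $\min\{N,n\}$ gives
\[
\E(N-n)_+\le\tau\,\E\big[\phi_\beta(L_N)-\phi_\beta(L_{\min\{N,n\}})\big]\le\tau\Pr(N>n).
\]
The resulting bound also holds for $n=0$, since $\E N\le\tau$. Summing over $n\ge0$ gives $\E[N(N+1)]/2\le\tau\E N$. \qed

\subsection{Proof of Lemma~\ref{lem:ub}}\label{app:ub}

Fix user $j$, omit its index where possible, and put $P=\tau/\rho$. The rule attains \eqref{eq:tau}, so $\E N=\tau\beta q$. Equation \eqref{eq:X} becomes
\begin{equation}\label{eq:EX}
X=\gamma\,\frac N\rho+(1-\gamma)\beta P(1-L_N),\qquad\text{so that}\qquad\E X=\beta Pq=\frac{\E N}\rho .
\end{equation}

Each stream depends only on its own records and its own initial draw, so the streams are independent. A sequence of i.i.d.\ cycles started at a uniform position in a size-biased cycle is stationary, and its intensity is the mean number of points per cycle divided by the mean cycle length \cite[Chs.~V--VI]{Asmussen}. By \eqref{eq:EX}, the expected number of points of stream $i$ in an interval $I$ is thus $\rho_i|I|$. In particular, ties have probability zero. Consecutive points of stream $i$ are at least $1/x_i$ apart. These statements include stream $0$, with $x_0=\rho_0$.

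By the strong law, stream $i$ has $\rho_iV+o(V)$ points in $[0,V]$ almost surely. The rates sum to one, so bounded convergence gives $C^\pi=\lambda$.

\emph{Step 1: the age in virtual time.} Let the genuine cycles of user $j$ start at $s_1<s_2<\cdots$. Cycle $k$ has length $X_k$, $N_k$ points, posterior failure probability $\ell_k$ and failure indicator $F_k$. Let $\sigma(u)$ be the largest $s_k$ with $F_k=0$ and $s_k+aN_k\le u$, or $0$ if there is none. Put $z(u)=u-\sigma(u)$ and $z_k=z(s_k)$. Then
\begin{equation}\label{eq:cycle}
z_{k+1}=F_kz_k+X_k,\qquad
\int_{s_k}^{s_{k+1}}z(u)\,du=z_k\big[aN_k+bF_k(1-\ell_k)\big]+\frac{X_k^2}2 .
\end{equation}
The triple $(N_k,\ell_k,F_k)$ is independent of $(s_k,z_k)$, with $\E F_k=1-q$ and $\E[F_k(1-\ell_k)]=e$.

Let $K$ be the number of $k$ with $s_k\le V$. The elementary renewal theorem gives $\E K\,\E X=V+o(V)$. By Lemma~\ref{lem:stop}, $\E z_1=\E s_1=\E X^2/(2\E X)<\infty$. Sum the identity $z_{k+1}-z_k=X_k-(1-F_k)z_k$ over $k\le K$ and take expectations. All terms are integrable, because $z_k\le V$ for $k\le K$. We obtain
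\[
q\,\E\sum_{k\le K}z_k\le\E K\,\E X+\E s_1=V+o(V).
\]
The interval before $s_1$ contributes $\E\min\{s_1,V\}^2/2=o(V)$ to $\E\int_0^Vz$. Hence \eqref{eq:cycle} gives
\begin{equation}\label{eq:zbar0}
\bar z:=\limsup_{V\to\infty}\frac1V\E\int_0^Vz(u)\,du\le\frac{a\E N+be}q+\frac{\E X^2}{2\E X}.
\end{equation}
The first term equals $\gamma\beta P+(1-\gamma)(1-\beta)P$. For the second, apply convexity to \eqref{eq:EX}. Using Lemma~\ref{lem:stop}, $\E(1-L_N)^2=q-e$ and $\beta(q-e)/q=2\beta-1$, we get
\[
\E X^2\le\gamma\frac{\E N^2}{\rho^2}+(1-\gamma)\beta^2P^2(q-e)\le\big[2\gamma P-a+(1-\gamma)(2\beta-1)P\big]\E X .
\]
Substituting into \eqref{eq:zbar0}, and using $\beta\le1\le a$,
\begin{equation}\label{eq:zbar}
\bar z\le\gamma(1+\beta)P+\frac{(1-\gamma)P}2-\frac a2\le\frac{P(1+3\gamma)}2-\frac12 .
\end{equation}

\emph{Step 2: counting pairs of points.} Consider the slot in which a point $u$ is executed. The packet started at $\sigma(u)$ has already been decoded, so the age of user $j$ is at most the number of points of all streams in $[\sigma(u),u)$. Before the first successful cycle we must add $1$. Since that cycle occurs almost surely and the points have bounded density, these additions have expected total $o(V)$ over $u\le V$.

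It remains to count the pairs of points $(v,u)$ with $\sigma(u)\le v<u\le V$. Condition on stream $j$, including its records, and let $Z=\int_0^{V+a}z(u)\,du$. We use two observations.

First, the intervals $[u,u+a)$ that follow the points of stream $j$ are disjoint, and $z$ increases on each of them. The sum of $z(u)$ over the points $u\le V$ of stream $j$ is therefore at most $x_jZ$.

Second, $[\sigma(u),u)$ contains at most $x_iz(u)+1$ points of stream $i$. It contains at most $x_iz(u)$ of them if $u$ itself belongs to stream $i$.

For distinct streams $i,i'\ne j$, independence now gives the following bounds on the expected number of pairs.
\[
\begin{array}{c|ccccc}
\text{streams of }(v,u)&(i,i')&(i,i)&(i,j)&(j,i)&(j,j)\\\hline
\text{bound}&\rho_i\rho_{i'}Z&\rho_ix_iZ&\rho_ix_jZ&\rho_i(x_jZ+V)&x_j^2Z
\end{array}
\]
We have $\sum_{i\ne j}\rho_i=1-\rho_j$, where stream $0$ is included. The total is thus at most
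\[
\Big[(1-\rho_j+x_j)^2+\sum_{i\ne j}\rho_i(x_i-\rho_i)\Big]Z+V\le\Gamma_jZ+V .
\]
So the expected sum of user $j$'s ages, over the slots of all points in $[0,V]$, is at most $(\Gamma_j\bar z+1)V+o(V)$.

\emph{Step 3: returning to real time.} Fix $\delta>0$ and let $V=(1+\delta)H$. Let $\mathcal E$ be the event that $[0,V]$ contains fewer than $H$ points. We claim that $\Pr(\mathcal E)=o(1/H)$.

For a sum $S_k$ of $k$ i.i.d.\ variables with finite variance, the variables $(S_k-\E S_k)^2/k$ are uniformly integrable. Hence $\Pr(|S_k-\E S_k|>ck)=o(1/k)$ for each $c>0$. Also $\Pr(s_1>cH)=o(1/H)$, since $\E s_1<\infty$. For stream $i\ge1$, take $k=\lfloor(1+\delta/2)H/\E X\rfloor$, where $X$ is the cycle length of that stream. With probability $1-o(1/H)$, its first $k$ genuine cycles end by time $V$ and contain at least $\rho_iH$ points. Stream $0$ has at least $\rho_0H$ points in $[0,V]$ for large $H$. This proves the claim.

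Since $\sum_{t\le H}\Delta_j(t)\le H^2$ always holds, the event $\mathcal E$ contributes $o(H)$ to the expectation of this sum. Outside $\mathcal E$, the first $H$ slots are among those counted in Step 2. Letting $H\to\infty$ and then $\delta\to0$ bounds the average age of user $j$ by $\Gamma_j\bar z+1$. The lemma follows from \eqref{eq:zbar} and $\Gamma_j\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\lambda=1$ and $0<\rho\le1/16$. Take an integer $K\ge\rho^{-3}$ and put $n=2K^2$. There is one \emph{long} user with $T=n$ and weight $\rho^2/n$, and there are $K$ \emph{short} users with $T=1$ and weight $(1-\rho)^2/K^2$. There is no feedback. Then $B=1/2$ and $\varepsilon\le\rho^{3/2}+K^{-1/2}\le2\rho^{3/2}$.

The channels are deterministic, so we may fix an action sequence over a horizon $H$ divisible by $K^2$. We bound $Q=2\sum_{t\le H}\sum_jw_j(\Delta_j(t)-\frac12)$ from below.

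Divide time into blocks of $K^2$ slots. Suppose the long user occupies a fraction $x$ of a block, and put $x'=x-1/K$. Resetting the ages to $1$ at the start of the block can only lower them. By \eqref{eq:finite}, the short users contribute to $Q$, per slot of the block, at least
\begin{equation}\label{eq:short}
\frac{(1-\rho)^2}{1-x'}=1-2\rho+x'+\frac{(x'-\rho)^2}{1-x'}\ge1-2\rho-\rho^2+x+\frac{x^2}4 .
\end{equation}
Here we used $1-x'\le2$, $(x'-\rho)^2\ge x^2/2-(\rho+1/K)^2$ and $1/K+(\rho+1/K)^2/2\le\rho^2$.

Consider a decoded packet of the long user that spans $\ell\ge n$ slots from generation to decoding, and is then the freshest one for $y$ slots of the horizon. It meets blocks of total length at most $\ell+2K^2\le2\ell$. By Cauchy--Schwarz, it accounts for at least $n+n^2/(8\ell)$ in the sum of the last two terms of \eqref{eq:short}. These amounts can be added over packets, because $x\mapsto x^2$ is superadditive on $[0,\infty)$. The long user's own age in the $y$ slots contributes $(\rho^2/n)(2y(\ell-1)+y^2)\ge(\rho^2/n)(y\ell+y^2)$.

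With $u=\rho y/n$, the total for this packet is at least
\[
n(1+u^2)+\frac{n^2}{8\ell}+\rho u\ell\ \ge\ n\Big(1+u^2+\sqrt{\rho u/2}\Big)\ \ge\ nu\Big(2+\frac{\sqrt\rho}2\Big)=\Big(2\rho+\frac{\rho^{3/2}}2\Big)y .
\]
The second inequality follows from $\sqrt{u/2}\ge u/2$ if $u\le2$, and from $1+u^2\ge5u/2$ if $u\ge2$. The $y_0$ slots before the first delivery contribute $\rho^2y_0^2/n\ge3\rho y_0-9n/4$. The lengths $y$ and $y_0$ sum to $H$. Therefore
\[
\frac{\bar J^*}B\ge1-\rho^2+\frac{\rho^{3/2}}2\ge1+\frac{\rho^{3/2}}4\ge1+\frac\varepsilon8 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

A source can always delay or ignore its feedback. Theorem~\ref{thm:main} thus gives $B\le\bar J_D^*\le(1+8\varepsilon^{\nf})B^{\nf}$.

For the other upper bound, split the slots into $D$ subchannels according to their residue modulo $D$. On each subchannel, feedback arrives in time for the next slot. Assign the users one at a time to the subchannel whose current sum of shares $\rho_j$ is smallest. Every sum is then at most $\lambda/D+\rho_{\max}\le(1+\eta)/D$.

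Put $\rho_j'=D\rho_j/(1+\eta)\le\eta$. On each occupied subchannel, apply Theorem~\ref{thm:main} with budget equal to the sum of the $\rho_j'$ of its users, which is at most one. The shares in \eqref{eq:B} are then exactly the $\rho_j'$, and the overall transmission rate is $\lambda/(1+\eta)\le\lambda$.

Let $t'$ be the first slot of user $j$'s subchannel with $t'\ge t$, and let $\Delta_j'(t')$ be the age measured in subchannel slots. Then $\Delta_j(t)\le D\Delta_j'(t')-(t'-t)$. The average of $t'-t$ is $(D-1)/2$, so the average of $\Delta_j-\frac12$ is at most $D$ times that of $\Delta_j'-\frac12$. Summing over subchannels,
\[
\bar J_D^*\le D(1+8\sqrt\eta)\sum_j\frac{w_j\tau_j}{2\rho_j'}=(1+\eta)(1+8\sqrt\eta)B .
\]

For the remaining lower bound, consider a block of slots $t_0+1,\ldots,t_0+D$. Condition on the private randomness and on the records of all packets generated by slot $t_0$. The actions in the block are then fixed, and packets generated in it have fresh records. Replacing $U_j(t)$ by $\max\{U_j(t),t_0\}$ can only lower the ages, and it makes older packets irrelevant.

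We may therefore apply \eqref{eq:finite} without feedback and with $H=D$. If the block contains $n$ transmissions, its conditional average cost, less $\frac12\sum_jw_j$, is at least $\lambda B^{\nf}D/(n+\sum_j\tau_j^{\nf})$. This is convex and decreasing in $n$. Jensen's inequality, applied over the conditioning and over the blocks, together with $C^\pi\le\lambda$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

The source runs the given policy on privately simulated records, independent of the real ones, and performs the resulting actions on the real channels. Fix a user. Let $A_t$ be its simulated age in slot $t$, and let $R_t$ be the conditional mean of its real age given the simulation. Both are determined by the simulation before slot $t$, and $\E A_t=\E\Delta_j^{\pf}(t)$, $\E R_t=\E\Delta_j^{\nf}(t)$. Define
\[
\Phi(R,A)=R^2+2(R-\alpha A)_+^2,\qquad\alpha=\frac{3+\sqrt3}2 .
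\]

\emph{Transmissions do not increase $\Phi$ on average.} Condition on the simulation before slot $t$ and on the action in slot $t$. Write $(R,A)=(R_t,A_t)$ and $(R',A')=(R_{t+1}-1,A_{t+1}-1)$. We claim that
\begin{equation}\label{eq:jump}
\E\Phi(R',A')\le\Phi(R,A).
\end{equation}
If the user is not served, or its packet is already decoded in the simulation, then $A'=A$ and $0\le R'\le R$, so \eqref{eq:jump} holds.

Otherwise, slot $t$ carries the $n$th transmission of a packet generated in some slot $t-d$. Let $h=1-G(n)/G(n-1)$. In the simulation, $A'=d$ with probability $h$, and $A'=A$ otherwise. The real record of the packet is independent of the simulation and of earlier real records. Hence
\[
R=d+G(n-1)R_{t-d},\qquad R'=d+G(n)R_{t-d}.
\]
With $y=R-d\ge0$, this gives $R'=d+(1-h)y\le R$. Since $\alpha\ge1$, we also have $(R'-\alpha d)_+\le(1-h)y$. Therefore
\begin{align*}
\E\Phi(R',A')&\le\big(d+(1-h)y\big)^2+2h(1-h)^2y^2+2(R-\alpha A)_+^2\\
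&\le d^2+2dy+(1-h)^2(1+2h)y^2+2(R-\alpha A)_+^2 .
\end{align*}
As $(1-h)^2(1+2h)=1-3h^2+2h^3\le1$, this proves \eqref{eq:jump}.

\emph{The passage of time.} The function $\Phi$ is continuously differentiable, and
\[
(\partial_R+\partial_A)\Phi=2R-4(\alpha-1)(R-\alpha A)_+\le2R-4(\alpha-1)(R-\alpha A)=-2\sqrt3\,\big[R-(2+\sqrt3)A\big].
\]
Let $\Phi_t=\Phi(R_t-1,A_t-1)$. Integrate along the segment from $(R_t-1,A_t-1)$ to $(R_t,A_t)$, and then apply \eqref{eq:jump}. This gives
\[
\E\Phi_{t+1}-\E\Phi_t\le-2\sqrt3\,\Big[\Big(\E R_t-\frac12\Big)-(2+\sqrt3)\Big(\E A_t-\frac12\Big)\Big].
\]
Summing over $t\le H$, and using $\Phi_1=0\le\Phi_{H+1}$, proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{CGG} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``A reinforcement learning approach to age of information in multi-user networks with HARQ,'' arXiv:2102.09774, 2021.

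\bibitem{AW} M.~H. Ammar and J.~W. Wong, ``The design of teletext broadcast cycles,'' \emph{Performance Evaluation}, vol.~5, 1985.

\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.

\bibitem{Maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021.

\bibitem{Jiang} Z.~Jiang, ``Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels,'' arXiv:2010.10861, 2020.

\bibitem{FengYang} S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' \emph{IEEE Trans. Commun.}, vol.~69, 2021.

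\bibitem{Munari} A.~Munari and L.~Badia, ``The role of feedback in AoI optimization under limited transmission opportunities,'' arXiv:2208.14128, 2022.

\bibitem{Rezasoltani} S.~Rezasoltani and C.~Assi, ``Real-time status updates in wireless HARQ with imperfect feedback channel,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, 2022.

\bibitem{Pyttel} F.~Pyttel, W.~de~Sombre, A.~Ortiz, and A.~Klein, ``Age of information minimization in status update systems with imperfect feedback channel,'' in \emph{Proc. IEEE ICC}, 2024.

\bibitem{Banerjee} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.

\bibitem{Wegener} M.~Wegener and E.~A. Jorswieck, ``Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules,'' arXiv:2608.02231, 2026.

\bibitem{Zhu} Y.~Zhu, Y.-H. Lo, Y.~Lin, and Y.~Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332, 2025.

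\bibitem{Zhang} L.~Zhang, ``Virtual clock: A new traffic control algorithm for packet switching networks,'' in \emph{Proc. ACM SIGCOMM}, 1990.

\bibitem{GNS} A.~Gupta, V.~Nagarajan, and S.~Singla, ``Adaptivity gaps for stochastic probing: Submodular and XOS functions,'' in \emph{Proc. ACM-SIAM SODA}, 2017.

\bibitem{Ferguson} T.~S. Ferguson, \emph{Optimal Stopping and Applications}, electronic text, Mathematics Department, UCLA.

\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.

\end{thebibliography}
\end{document}
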